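\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\OK}{\mathcal{O}}
\newcommand{\fp}{\mathfrak{p}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\fma}{fma}
\DeclareMathOperator{\rint}{rint}
\DeclareMathOperator{\Tr}{Tr}

\title{Matrix multiplication over large prime fields\\ from few inexact floating-point products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many floating-point matrix products are needed to compute $C=AB\bmod p$ exactly, for a prime $p$ and a significand of $t$ bits. The multiword algorithm of Berthomieu, Graillat, Lesnoff, and Mary, its Karatsuba and Toom--Cook variants, and multimodular algorithms all keep these products free of rounding errors. With $r$ products they reach at best about $(r+1)t/4$ bits. We let the products be inexact. The residues are lifted to small integers of a totally real field of degree $r$, one product is computed for each real embedding, and the errors are then removed by rounding to integers. Assuming the standard error bound for inner products and no underflow or overflow, we prove that for fixed $r$ and fixed block size this handles every prime of up to $rt/2-O(1)$ bits. In double precision, two products cover 47 bits, against 35 for the multiword algorithm, and three products cover 65 bits. These figures are for block size 1; for block size 128 they are 36 and 51 bits. We also prove that $rt/2+O(1)$ is optimal among algorithms that encode and decode the matrices entry by entry, once the fixed block size exceeds a threshold depending on $r$. The results concern operation counts and ranges of validity; we report no timings.
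\end{abstract}

\noindent\textbf{Key words.} matrix multiplication, modular arithmetic, finite fields, floating-point arithmetic, rounding error, totally real fields, lower bounds

\smallskip
\noindent\textbf{AMS subject classifications.} 65Y20, 65F99, 65G50, 11Y40

\section{Introduction}

Let $p$ be a prime, $A\in\F_p^{m\times k}$, and $B\in\F_p^{k\times n}$. We consider the computation of
\begin{equation}\label{eq.goal}
C=AB\bmod p,
\end{equation}
on which much of exact dense linear algebra rests. Fast implementations hand the bulk of the work to the floating-point BLAS~\cite{dgp}. Two quantities then govern the cost. One is the number $r$ of floating-point products of dimensions $m\times k\times n$. The other is the block size $\lambda$, the number of terms of an inner product that may be accumulated before a reduction.

With a significand of $t$ bits, the classical algorithm uses one product and requires $p\lesssim 2^{t/2}$. Berthomieu, Graillat, Lesnoff, and Mary~\cite{bglm} go beyond this limit by splitting $A$ into $u$ words and $B$ into $v$ words. Their main result~\cite[Proposition~3.3]{bglm} is that $r=uv$ products suffice when
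\begin{equation}\label{eq.bglm}
p\le 2^{t-2}\quad\text{and}\quad \lambda\lceil p^{1/u}\rceil\lceil p^{1/v}\rceil+p-1\le 2^t .
\end{equation}
Two, three, and four products thus reach about $2t/3$, $3t/4$, and $t$ bits. Karatsuba and Toom--Cook formulas~\cite{brzi}, which recent work applies to modular matrix products~\cite{mch,uoi}, lower the count to $u+v-1$ and reach at best $(r+1)t/4$ bits. The Chinese remainder theorem reaches $rt/4$ bits~\cite{dgls}. In all these methods the floating-point products must be exact, so an operand fills on average only half of its significand.

In this article we drop that requirement. We show that $r$ products suffice for every prime $p\ge5$ such that
\begin{equation}\label{eq.new}
c_r\,\lambda\,d\,p^{2/r}\le 2^t
\end{equation}
(Theorem~\ref{thm.main}). Here $c_r$ is bounded by a polynomial in $r$, and $d$ is the constant in the error bound of the inner products: $d=\lambda$ is valid for any order of summation, and $d=1+\lceil\log_2\lambda\rceil$ for pairwise summation. Underflow and overflow are excluded throughout. For fixed $r$ and $\lambda$, the range becomes $rt/2-O(1)$ bits. Two products now reach what took four in~\cite{bglm} and three with Karatsuba's formula, up to a constant number of bits. For $r=2$ and $r=3$ we give small explicit constants.

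The idea is easiest to see for $r=2$. One of the numbers $D=2,3,6$ is a square modulo $p$, say $D\equiv\zeta^2$. We can write $A\equiv A'+\zeta A''$ and $B\equiv B'+\zeta B''$ with integer entries of size $O(\sqrt p)$. We then evaluate in floating-point arithmetic the two real products
\begin{equation}\label{eq.idea}
(A'\pm\sqrt D\,A'')(B'\pm\sqrt D\,B'')=C'\pm\sqrt D\,C''.
\end{equation}
Neither is exact. However, $C'$ and $C''$ are integer matrices and the errors are $O(\lambda d\,p\,2^{-t})$, so rounding recovers both when $\lambda d\,p\ll2^t$. Finally, $C\equiv C'+\zeta C''$. For general $r$ we use a totally real field of degree $r$. The method is related to the irrational base transform of Crandall and Fagin~\cite{crfa} and to polynomial modular number systems~\cite{bip}; section~\ref{s.rings} says what we take from them.

We complement the algorithm with two lower bounds, both for schemes that encode and decode entry by entry. With exact integer products and $\lambda\ge2$, no such scheme exceeds $(r+1)t/4+O(r)$ bits (Proposition~\ref{prop.exact}), so the gain requires inexact products. With arbitrary floating-point products, $\lambda p^{2/r}=O(r^32^t)$ is necessary unless $p$, $\lambda$, or $t$ is small in terms of $r$ and $d$ (Theorem~\ref{thm.lower}). The exponent $2/r$ in~\eqref{eq.new} is therefore optimal for these schemes.

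Section~\ref{s.exact} fixes the model and determines the limit of exact products. Section~\ref{s.new} presents and analyzes the new algorithm, and section~\ref{s.lower} proves its optimality. Section~\ref{s.comp} compares it with earlier work, and section~\ref{s.concl} concludes.

\section{Existing exact algorithms and their limitations}\label{s.exact}

We work in binary floating-point arithmetic with a significand of $t$ bits, rounding to nearest, and no underflow or overflow. We write $\epsilon=2^{-t}$, $\fl(\cdot)$ for a computed value, $\fma$ for the fused multiply-add, and $\rint$ for rounding to a nearest integer. The prime $p$ is at least $5$, and $\F_p$ is identified with $\{0,\dots,p-1\}$. For real $x\ge0$ with $x\epsilon<1$, let $\gamma_x=x\epsilon/(1-x\epsilon)$. Whenever the right-hand sides are defined,
\begin{equation}\label{eq.gamma}
(1+\gamma_x)(1+\gamma_y)\le1+\gamma_{x+y},\qquad c\gamma_x\le\gamma_{cx}\quad(c\ge1).
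\end{equation}

We call \emph{kernel} the routine that multiplies floating-point matrices of inner dimension at most $\lambda$. We only assume that, for some integer $d\ge1$, it returns for each inner product $x^Ty$ a floating-point number $\hat s$ with
\begin{equation}\label{eq.kernel}
|\hat s-x^Ty|\le\gamma_d\,|x|^T|y| .
\end{equation}
This holds with $d=\lambda$ for any order of summation, with or without $\fma$, and with $d=1+\lceil\log_2\lambda\rceil$ for pairwise summation~\cite[section~3.1]{higham}.

\subsection{Modular products}

We need a signed version of a standard algorithm, see~\cite[Function~3.6]{hlq} and~\cite[Algorithm~2.2]{bglm}.

\begin{lemma}\label{lem.modmul}
Let $p\le2^{t-2}$, and let $x,y$ be integers with $|x|\le2^{t-2}$ and $|y|<p/2$. Compute
\[
h=\fl(xy),\quad l=\fma(x,y,-h),\quad c=\rint\bigl(\fl(h\cdot\fl(1/p))\bigr),\quad e=\fl\bigl(\fma(-c,p,h)+l\bigr).
\]
Then $e=xy-cp$ and $|e|\le p$.
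\end{lemma}

\begin{proof}
We have $t\ge5$ and $|xy/p|\le2^{t-3}$. The argument of $\rint$ thus differs from $xy/p$ by at most $\gamma_32^{t-3}\le1/2$, which gives $|xy-cp|\le p$. The error $l=xy-h$ of a product is computed exactly by $\fma$, and $|l|\le\epsilon|xy|\le p/8$. Hence $h-cp$ is an integer of magnitude at most $9p/8<2^t$, and the last two operations are exact.
\end{proof}

At most one addition or subtraction of $p$ then brings $e$ into $[0,p)$, or into $(-p/2,p/2)$.

\subsection{The limit of exact products}\label{s.schemes}

An \emph{$r$-product scheme} consists of two maps $f$ and $g$ from $\F_p$ to vectors of $r$ floating-point numbers. Given $a,b\in\F_p^k$ with $k\le\lambda$, the kernel returns approximations $\hat s_i$ to
\[
s_i=\sum_{l=1}^kf_i(a_l)\,g_i(b_l),\qquad i=1,\dots,r.
\]
The scheme is \emph{correct} if, for each $k\le\lambda$, the vector $\hat s$ determines $a^Tb\bmod p$. No restriction is placed on the form or the cost of $f$, $g$, or the decoding. We write $F_i=\max|f_i|$ and $G_i=\max|g_i|$.

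The scheme is \emph{exact} if $f$ and $g$ take integer values, $\lambda F_iG_i\le2^t$ for all $i$, and $\hat s=s$. Multiword, Karatsuba, Toom--Cook, and multimodular algorithms are exact schemes, and so are their combinations.

\begin{proposition}\label{prop.exact}
If a correct exact $r$-product scheme exists with $\lambda\ge2$, then
\[
p\le(9\cdot2^t/\lambda)^{e_r},\qquad e_r=\max_{1\le j\le r}\frac{j(r+1-j)}{r+1}\le\frac{r+1}4 .
\]
\end{proposition}

\begin{proof}
Products with $F_iG_i=0$ carry no information and $e_r$ increases with $r$, so we may assume $F_i,G_i\ge1$. Let $H=9\cdot2^t/\lambda$, so that $(2F_i+1)(2G_i+1)\le H$. Define $x_i\in(0,1)$ by $H^{x_i}=2F_i+1$. Then $f_i$ takes at most $H^{x_i}$ values and $g_i$ at most $H^{1-x_i}$. Order the products so that $x_1\le\dots\le x_r$, and let $\ell=\log_Hp$. We claim that for each $j=0,\dots,r$,
\begin{equation}\label{eq.alt}
\sum_{i\le j}x_i\ge\ell\qquad\text{or}\qquad\sum_{i>j}(1-x_i)\ge\ell .
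\end{equation}
Otherwise there are $a\ne a'$ with $f_i(a)=f_i(a')$ for all $i\le j$, and $b\ne b'$ with $g_i(b)=g_i(b')$ for all $i>j$. The inner products $ab+a'b'$ and $ab'+a'b$ then give the same vector $s$, although they differ by $(a-a')(b-b')\ne0$.

The first inequality in~\eqref{eq.alt} fails for $j=0$ and holds for $j=r$. Take the least $j$ for which it holds. Then $jx_j\ge\ell$, and the second inequality for $j-1$ gives $(r+1-j)(1-x_j)\ge\ell$. Hence $\ell/j+\ell/(r+1-j)\le1$, that is, $\ell\le e_r$.
\end{proof}

The proof adapts the classical bound of $2n-1$ multiplications for a field extension of degree $n$~\cite{fiza}; a bound of the same type for small alphabets appears in~\cite[section~III-F]{mch}. The exponents $e_2=2/3$, $e_3=1$, and $e_4=6/5$ are those of the $(1,2)$ multiword product, of Karatsuba's formula, and of the $(2,3)$ Toom--Cook formula. A better splitting into exact products therefore cannot improve them.

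\section{New conjugate word algorithm}\label{s.new}

Let $K$ be a totally real number field of degree $r$, with ring of integers $\OK$, discriminant $\Delta$, and embeddings $\sigma=(\sigma_1,\dots,\sigma_r)\colon K\to\R^r$. We say that $K$ is \emph{admissible} for $p$ if there is a ring homomorphism $\phi\colon\OK\to\F_p$. Its kernel $\fp$ is then an ideal of index $p$. Admissible fields are constructed in section~\ref{s.field}.

Fix a $\Z$-basis $\pi_1,\dots,\pi_r$ of $\fp$ and a $\Z$-basis $\omega_1,\dots,\omega_r$ of $\OK$. Let $\omega_1^\vee,\dots,\omega_r^\vee$ be the dual basis, defined by $\Tr(\omega_i\omega_j^\vee)=\delta_{ij}$. Since $p\in\fp$, there are integers $h_j$ with $p=\sum_jh_j\pi_j$. The algorithm uses the residues of $h_j$ and $\phi(\omega_j)$ modulo $p$, and the correctly rounded values $\widehat P$ and $\widehat W$ of the matrices
\[
P_{ij}=\sigma_i(\pi_j)/p,\qquad W_{ji}=\sigma_i(\omega_j^\vee).
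\]
These constants do not depend on $A$ or $B$ and are computed once for each prime. The quality of the bases is measured by
\begin{equation}\label{eq.kappa}
\rho=\frac12\max_{\pm}\Bigl\|\sum_j\pm\sigma(\pi_j)\Bigr\|_2,\qquad w=\max_{i,j}|W_{ji}|,\qquad\kappa=2w\rho^2,
\end{equation}
where the first maximum is over all choices of signs. We also set
\begin{equation}\label{eq.nu}
\mu=\begin{cases}r+1&\text{if }p\le2^t,\\ r+2&\text{otherwise,}\end{cases}\qquad\nu=2\sqrt r\,\mu+r+1 .
\end{equation}

\subsection{Conjugate word decomposition}

Algorithm~\ref{alg.dec} replaces each residue by the $r$ real conjugates of a small preimage under $\phi$. We call the resulting matrices \emph{conjugate words}. The preimage is the one given by Babai's rounding~\cite{babai}, but it is never formed explicitly.

\begin{algorithm}[ht]
\caption{Conjugate word decomposition}\label{alg.dec}
\begin{algorithmic}[1]
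\Require a matrix $M$ over $\F_p$.
\Ensure floating-point matrices $\widehat M_1,\dots,\widehat M_r$.
\For{$j=1,\dots,r$}
\State $E_j=h_jM\bmod p$, with entries in $(-p/2,p/2)$\Comment{exact}
\EndFor
\For{$i=1,\dots,r$}
\State $\widehat M_i=\fl\bigl(\sum_j\widehat P_{ij}E_j\bigr)$\Comment{inexact}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop.dec}
Assume $\mu\epsilon<1$. Let $a$ be an entry of $M$, and let $\hat x\in\R^r$ collect the corresponding entries of $\widehat M_1,\dots,\widehat M_r$. There is $x\in\OK$ such that
\[
\phi(x)=a,\qquad\|\sigma(x)\|_2\le\rho,\qquad\|\hat x-\sigma(x)\|_2\le\sqrt r\,\gamma_\mu\,\rho .
\]
\end{proposition}

\begin{proof}
Write the entry of $E_j$ as $e_j=ah_j-pn_j$ with $n_j\in\Z$, and let
\[
x=\sum_j\frac{e_j}p\,\pi_j=a-\sum_jn_j\pi_j .
\]
The second expression shows that $x\in\OK$ and $\phi(x)=a$. The first one, with $|e_j/p|\le1/2$ and the convexity of the norm, gives $\|\sigma(x)\|_2\le\rho$. It also shows that $\sigma_i(x)=\sum_jP_{ij}e_j$.

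Each term of this sum is rounded once when $P_{ij}$ is stored and at most $r$ times during the evaluation. It is rounded once more if $e_j$ is not representable, which requires $p>2^t$. Hence $|\hat x_i-\sigma_i(x)|\le\frac12\gamma_\mu\sum_j|\sigma_i(\pi_j)|$, and
\[
\|\hat x-\sigma(x)\|_2\le\frac{\gamma_\mu}2\sum_j\|\sigma(\pi_j)\|_2\le\sqrt r\,\gamma_\mu\Bigl(\frac14\sum_j\|\sigma(\pi_j)\|_2^2\Bigr)^{1/2}.
\]
The quantity in parentheses is the average of $\frac14\|\sum_j\pm\sigma(\pi_j)\|_2^2$ over all signs, so it is at most $\rho^2$.
\end{proof}

\subsection{Conjugate word matrix multiplication}

Each $\sigma_i$ is a ring homomorphism. The $i$th word of $A$ therefore has to be multiplied only by the $i$th word of $B$, which leads to Algorithm~\ref{alg.mul}.

\begin{algorithm}[ht]
\caption{Conjugate word matrix product}\label{alg.mul}
\begin{algorithmic}[1]
\Require $A\in\F_p^{m\times k}$, $B\in\F_p^{k\times n}$, and a block size $\lambda$.
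\Ensure $C=AB\bmod p$.
\State Compute $\widehat A_1,\dots,\widehat A_r$ and $\widehat B_1,\dots,\widehat B_r$ by Algorithm~\ref{alg.dec}, and set $C=0$
\State Partition $\{1,\dots,k\}$ into $\lceil k/\lambda\rceil$ blocks of at most $\lambda$ indices
\For{each block $I$}
\For{$i=1,\dots,r$}
\State $\widehat S_i=\fl\bigl(\widehat A_i(:,I)\,\widehat B_i(I,:)\bigr)$\Comment{kernel, inexact}
\EndFor
\For{$j=1,\dots,r$}
\State $Z_j=\rint\bigl(\fl\bigl(\sum_i\widehat W_{ji}\widehat S_i\bigr)\bigr)$\Comment{removes all errors}
\State $C=C+\phi(\omega_j)Z_j\bmod p$\Comment{exact}
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The two steps marked exact are modular scalings of matrices. For $p\le2^{t-2}$ they are done with Lemma~\ref{lem.modmul}, the constants being stored in $(-p/2,p/2)$. For larger $p$ they are done in integer arithmetic.

\begin{proposition}\label{prop.mul}
If the kernel satisfies~\eqref{eq.kernel} and
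\begin{equation}\label{eq.cond}
(d+\nu)(\kappa\lambda+1)<2^t,
\end{equation}
then Algorithm~\ref{alg.mul} returns $AB\bmod p$. If moreover $p\le2^{t-2}$, it needs only floating-point arithmetic.
\end{proposition}

\begin{proof}
Fix a block $I$, a row $(a_l)$ of $A$, and a column $(b_l)$ of $B$. Let $x_l,y_l\in\OK$ be the preimages of $a_l,b_l$ given by Proposition~\ref{prop.dec}, and let $\hat x_l,\hat y_l$ be their computed conjugates. Define integers $z_j$ by
\[
z=\sum_{l\in I}x_ly_l=\sum_jz_j\omega_j .
\]
Applying $\phi$ gives $\sum_{l\in I}a_lb_l\equiv\sum_j\phi(\omega_j)z_j\pmod p$. It therefore suffices to show that the entry of $Z_j$ equals
\[
z_j=\Tr(\omega_j^\vee z)=\sum_iW_{ji}\,\sigma_i(z).
\]

Let $\eta=\sqrt r\gamma_\mu$, and denote the componentwise product by $\circ$, so that $\sigma(x_ly_l)=\sigma(x_l)\circ\sigma(y_l)$. Proposition~\ref{prop.dec} and the Cauchy--Schwarz inequality give
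\[
\|\hat x_l\circ\hat y_l\|_1\le(1+\eta)^2\rho^2,\qquad
\|\hat x_l\circ\hat y_l-\sigma(x_ly_l)\|_1\le\bigl((1+\eta)^2-1\bigr)\rho^2 .
\]
Let $\hat s\in\R^r$ collect the entries of $\widehat S_1,\dots,\widehat S_r$, and let $\Theta=(1+\gamma_d)(1+\eta)^2$. Summing~\eqref{eq.kernel} over the $r$ products gives
\[
\Bigl\|\hat s-\sum_{l\in I}\hat x_l\circ\hat y_l\Bigr\|_1\le\gamma_d\sum_{l\in I}\|\hat x_l\circ\hat y_l\|_1,
\]
and hence
\[
\|\hat s\|_1\le\lambda\rho^2\Theta,\qquad\|\hat s-\sigma(z)\|_1\le\lambda\rho^2(\Theta-1).
\]
Each term of $\hat z_j=\fl(\sum_i\widehat W_{ji}\hat s_i)$ undergoes at most $r+1$ roundings, counting that of $W_{ji}$. By~\eqref{eq.gamma} and~\eqref{eq.nu},
\[
|\hat z_j-z_j|\le w\|\hat s-\sigma(z)\|_1+\gamma_{r+1}w\|\hat s\|_1
\le w\lambda\rho^2\bigl((1+\gamma_{r+1})\Theta-1\bigr)\le\tfrac12\kappa\lambda\,\gamma_{d+\nu}.
\]
Condition~\eqref{eq.cond} is equivalent to $(d+\nu)\epsilon<1$ and $\kappa\lambda\gamma_{d+\nu}<1$. Thus $|\hat z_j-z_j|<1/2$ and $\rint(\hat z_j)=z_j$.

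Finally, $|z_j|\le w\lambda\rho^2=\kappa\lambda/2<2^{t-2}$ by~\eqref{eq.cond}. For $p\le2^{t-2}$, Lemma~\ref{lem.modmul} therefore applies to the entries of $Z_j$ as well as to those of $A$ and $B$.
\end{proof}

\subsection{Choice of the field and of the bases}\label{s.field}

It remains to obtain $\kappa=O(p^{2/r})$ for every prime, with a constant that depends only on $r$. No single field of degree $r\ge2$ is admissible for all primes, but a fixed finite list of fields is enough.

\begin{lemma}\label{lem.field}
Let $\ell_1\ne\ell_2$ be primes congruent to $1$ modulo $2r$. Every prime $p$ has an admissible field of degree $r$ with $\Delta^{1/r}\le\ell_1\ell_2$.
\end{lemma}

\begin{proof}
Let $K_i$ be the subfield of degree $r$ of the $\ell_i$th cyclotomic field. It is totally real because $r$ divides $(\ell_i-1)/2$. The compositum $L=K_1K_2$ is totally real, has Galois group $(\Z/r\Z)^2$, and is unramified outside $\ell_1$ and $\ell_2$.

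If $p=\ell_i$, take $K=K_i$, in which $p$ is totally ramified. Otherwise write the Frobenius element of $p$ as an integer multiple of a pair $(x,y)$ of coprime integers. This pair generates a subgroup of order $r$. Its fixed field $K$ has degree $r$, and $p$ splits completely in $K$. In both cases $\OK$ has a prime ideal with residue field $\F_p$.

By the conductor--discriminant formula~\cite[Theorem~3.11]{wash}, $\Delta$ is the product of the conductors of the $r$ characters of $K$. Each of these divides $\ell_1\ell_2$.
\end{proof}

We now bound $\kappa$. Write $m_1(\Lambda)\le\dots\le m_r(\Lambda)$ for the successive minima of a lattice $\Lambda\subset\R^r$, and $\Lambda^*$ for its dual. A nonzero element of a fractional ideal $\mathfrak a$ has absolute norm at least $N(\mathfrak a)$. The inequality of arithmetic and geometric means thus gives $m_1(\sigma(\mathfrak a))^2\ge rN(\mathfrak a)^{2/r}$. The dual of $\sigma(\fp)$ is the image of the inverse of the product of $\fp$ and the different, an ideal of norm $1/(p\Delta)$. Therefore
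\begin{equation}\label{eq.minima}
m_1(\sigma(\OK))^2\ge r,\qquad m_1(\sigma(\fp))^2\ge rp^{2/r},\qquad m_1(\sigma(\fp)^*)^2\ge r(p\Delta)^{-2/r}.
\end{equation}

\begin{lemma}\label{lem.general}
For any admissible field, the bases can be chosen so that $\kappa\le\frac12r^5(p\Delta)^{2/r}$.
\end{lemma}

\begin{proof}
Every lattice of rank $r$ satisfies $m_r(\Lambda)\,m_1(\Lambda^*)\le r$~\cite[Theorem~2.1]{bana}. The $j$th vector of a Korkin--Zolotarev basis has squared length at most $\frac{j+3}4m_j(\Lambda)^2$~\cite[Theorem~2.1]{lls}. All vectors of such a basis thus have length at most $r^{3/2}/m_1(\Lambda^*)$.

For $\Lambda=\sigma(\fp)$, this and~\eqref{eq.minima} give $\|\sigma(\pi_j)\|_2\le r(p\Delta)^{1/r}$, so $\rho\le\frac12r^2(p\Delta)^{1/r}$. For $\Lambda=\sigma(\OK)^*$ we obtain a basis $\sigma(\omega_j^\vee)$ with lengths at most $r$. Taking its dual as the basis $\omega_j$ of $\OK$ gives $w\le r$.
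\end{proof}

Degrees $2$ and $3$ matter most in double precision, and deserve better constants.

\begin{lemma}\label{lem.small}
For every prime $p\ge5$, the field and the bases can be chosen so that $\kappa\le3\sqrt2\,p$ if $r=2$, and $\kappa\le23\,p^{2/3}$ if $r=3$.
\end{lemma}

\begin{proof}
Take for $\sigma(\pi_j)$ a Korkin--Zolotarev basis of $\sigma(\fp)$, and write the squared lengths of its Gram--Schmidt vectors as $\beta_jp^{2/r}$. Then
\begin{equation}\label{eq.beta}
\beta_1\cdots\beta_r=\Delta,\qquad\beta_{j+1}\ge\tfrac34\beta_j,\qquad\beta_1\ge r,\qquad\beta_r\le\Delta^{2/r}/r .
\end{equation}
The first relation holds because $\sigma(\fp)$ has determinant $p\sqrt\Delta$, and the second because the basis is reduced. The last two follow from~\eqref{eq.minima}, since the last Gram--Schmidt vector divided by its squared length lies in the dual lattice. The Gram--Schmidt coefficients are at most $1/2$ in magnitude, so
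\begin{equation}\label{eq.Q}
4\rho^2\le Qp^{2/r},\qquad Q=\sum_{j=1}^r\Bigl(1+\frac{r-j}2\Bigr)^2\beta_j,\qquad\text{and}\qquad\kappa\le\tfrac12wQp^{2/r}.
\end{equation}

\emph{Degree $2$.} Choose $D\in\{2,3,6\}$ that is a square modulo $p$. Then $\OK=\Z[\sqrt D]$ is the ring of integers of an admissible field, and $\Delta=4D\le24$. The basis $1,\sqrt D$ has dual $1/2,1/(2\sqrt D)$, so $w=1/2$. By~\eqref{eq.beta}, $2\le\beta_1\le4\sqrt2$ and $Q\le\frac94\beta_1+24/\beta_1$. This convex function takes the values $16.5$ and $12\sqrt2$ at the endpoints. Hence $Q\le12\sqrt2$ and $\kappa\le3\sqrt2\,p$.

\emph{Degree $3$.} The proof of Lemma~\ref{lem.field} also applies with conductors $7$ and $9$. It shows that one of the four cyclic cubic fields defined by
\[
X^3+X^2-2X-1,\qquad X^3-3X+1,\qquad X^3-21X-35,\qquad X^3-21X-28
\]
is admissible. They have conductors $N=7,9,63,63$ and discriminants $\Delta=N^2$~\cite[section~6.4.2]{cohen}. Let $\theta_0,\theta_1,\theta_2$ be the roots of the polynomial.

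For $N=7$ we have $\Tr\theta_i=-1$ and $\Tr(\theta_i\theta_j)=7\delta_{ij}-2$. This Gram matrix has determinant $49$, so the roots form a basis of $\OK$. Its dual is $(\theta_j-2)/7$, and $w\le4/7$ because $|\theta_j|\le2$.

In the other three cases, $\Tr\theta_i=0$ and $\Tr(\theta_i\theta_j)=N\delta_{ij}-N/3$. The Gram matrix of $1,\theta_0,\theta_1$ has determinant $N^2$, so these elements form a basis of $\OK$. Its dual is $1/3$, $(\theta_0-\theta_2)/N$, $(\theta_1-\theta_2)/N$. Since $(\theta_i-\theta_j)^2\le2\sum_l\theta_l^2=4N/3$, we obtain $w\le4/7$ for $N=9$ and $w=1/3$ for $N=63$.

We now bound $Q=4\beta_1+\frac94\beta_2+\beta_3$. If $N\le9$, then~\eqref{eq.beta} gives $\beta_3\le6.25$ and $Q\le\frac{100}9\beta_3<70$, so $\kappa\le20p^{2/3}$. If $N=63$, it gives
\[
\beta_1\beta_2\beta_3=3969,\qquad\beta_1\ge3,\qquad\beta_2\ge\tfrac34\beta_1,\qquad\tfrac34\beta_2\le\beta_3\le84 .
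\]
In the variables $\log\beta_j$ these constraints define a quadrilateral, on which $Q$ is convex. Its vertices are
\[
(3,\,42,\,31.5),\qquad(3,\,15.75,\,84),\qquad\bigl(\sqrt{63},\,\tfrac34\sqrt{63},\,84\bigr),\qquad3969^{1/3}\bigl(\tfrac43,\,1,\,\tfrac34\bigr).
\]
We have $Q=138$ at the first vertex and $Q<132$ at the others. Hence $\kappa\le\frac{138}6p^{2/3}=23p^{2/3}$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm.main}
There are constants $c_r$, $r\ge1$, bounded by a polynomial in $r$, with the following property. Let $p\ge5$ be prime, let the kernel satisfy~\eqref{eq.kernel}, and assume that no underflow or overflow occurs. With a suitable field and suitable bases, Algorithm~\ref{alg.mul} computes $AB\bmod p$ exactly, using $r$ floating-point matrix products in blocks of size $\lambda$, under any one of the conditions
\begin{align}
c_r\,\lambda\,d\,p^{2/r}&\le2^t&&(r\ge1),\label{eq.main}\\
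4.5\,\lambda\,(d+12)\,p&\le2^t&&(r=2),\label{eq.main2}\\
24\,\lambda\,(d+22)\,p^{2/3}&\le2^t&&(r=3).\label{eq.main3}
\end{align}
For $p\le2^{t-2}$ it runs entirely in floating-point arithmetic. For larger $p$ its modular scalings use integer arithmetic.
\end{theorem}

\begin{proof}
We check~\eqref{eq.cond} in each case. Let $\ell_1$ and $\ell_2$ be the least primes congruent to $1$ and to $2r+1$ modulo $4r$. Linnik's theorem~\cite{linnik} states that the least prime in a reduced class modulo $q$ is at most $q^{O(1)}$, so both are bounded by a polynomial in $r$. Lemmas~\ref{lem.field} and~\ref{lem.general} give $\kappa\le\frac12r^5(\ell_1\ell_2)^2p^{2/r}$. Since $d+\nu<(2+\nu)d$, condition~\eqref{eq.main} implies~\eqref{eq.cond} with
\[
c_r=\bigl(2\sqrt r(r+2)+r+3\bigr)\bigl(1+\tfrac12r^5(\ell_1\ell_2)^2\bigr).
\]
For $r=2$, condition~\eqref{eq.main2} forces $p\le2^t$, so $\nu=6\sqrt2+3<12$. Lemma~\ref{lem.small} and $p\ge5$ give $\kappa\lambda+1\le4.5\lambda p$. For $r=3$ we have $\nu\le10\sqrt3+4<22$ and $\kappa\lambda+1\le24\lambda p^{2/3}$.
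\end{proof}

\subsection{Cost of the algorithm}\label{s.cost}

The kernel performs $2rmkn$ flops. The decompositions cost $O(r^2)$ operations per entry of $A$ and $B$. After each block, an entry of $C$ costs $O(r^2)$ flops, $r$ roundings to an integer, and $r$ modular multiply-adds. For $p\le2^{t-2}$ and $k\ge\lambda$, this last work is a fraction $O(r/\lambda)$ of that of the kernel. The words and the matrices $\widehat S_i$ occupy $r(mk+kn+mn)$ entries.

Theorem~\ref{thm.main} has the following consequences for $t=53$ and $d=\lambda$, that is, with no assumption on the order of summation.
\begin{itemize}
\item With $\lambda=1$, two products handle every prime below $2^{47}$, and three products every prime below $2^{65}$.
\item Two products handle every prime below $2^{36}$ with $\lambda=128$, and every prime below $2^{32}$ with $\lambda=512$.
\item Three products handle every prime below $2^{51}$, which is the whole range of~\cite{bglm}, with $\lambda=137$. At the top of this range, \eqref{eq.bglm} allows $\lambda\approx3$ with four products and $\lambda\approx1000$ with six.
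\end{itemize}

These bounds cover the worst prime. For a given prime it is better to compute $\kappa$ and use~\eqref{eq.cond}. For example, let $p=2^{31}-1$, $\OK=\Z[\sqrt2]$, and $\phi(\sqrt2)=2^{16}$. We may take $\pi_1=2^{15}\sqrt2-1$ and $\pi_2=2^{16}-\sqrt2$, for which $h_1=1$, $h_2=2^{15}$, and $\kappa<1.501\cdot2^{31}$. Two products are then valid with $\lambda=1664$, whereas~\eqref{eq.bglm} with $(u,v)=(1,2)$ gives $\lambda=90$.

\section{Optimality of the range}\label{s.lower}

On a single block, Algorithm~\ref{alg.mul} is an $r$-product scheme in the sense of section~\ref{s.schemes}. We now bound the range of all such schemes. The bound holds for each kernel satisfying~\eqref{eq.kernel}, including one that rounds every inner product correctly. In particular, it covers schemes that exploit the exact behavior of the rounding errors, or the exponent field of the operands.

\begin{theorem}\label{thm.lower}
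Let the kernel satisfy~\eqref{eq.kernel}, let $M=128r^2d$, and assume
\[
M\le2^t,\qquad p\ge2M^r,\qquad\lambda\ge2r^2+8r\log_2M .
\]
If a correct $r$-product scheme exists, then $\lambda\,p^{2/r}\le2^{13}r^3\,2^t$.
\end{theorem}

\begin{proof}
Suppose that $\lambda p^{2/r}>2^{13}r^3/\epsilon$. We construct inputs of a common length that have at least $M^r$ different inner products modulo $p$ but fewer than $M^r$ different outputs $\hat s$. If $F_iG_i=0$, then $\hat s_i=0$ for all inputs; such indices are ignored in Steps 3 and 4.

\emph{Step 1: residues with close encodings.} Let $1\le N<p$, and let $q$ be the largest integer below $(p/N)^{1/r}$, so that $q\ge\frac12(p/N)^{1/r}$. Cut each interval $[-F_i,F_i]$ into $q$ equal parts. One of the $q^r$ resulting boxes contains $f(a)$ for all $a$ in a set $S\subset\F_p$ with $|S|>N$. Thus
\begin{equation}\label{eq.cell}
|f_i(a)-f_i(a')|\le4(N/p)^{1/r}F_i\qquad(a,a'\in S,\ 1\le i\le r).
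\end{equation}
The same argument for $g$, with $N=1$, gives $b\ne b'$ with $|g_i(b)-g_i(b')|\le4p^{-1/r}G_i$ for all $i$.

\emph{Step 2: many results with close exact outputs.} Let $U_0=\{0\}\subset\F_p$. As long as $|U_j|<M^r$, apply Step~1 with $N=2|U_j|<p$ and fix $a_j'\in S$. Since
\[
\sum_{a\in S}\bigl|U_j\cap(U_j+a-a_j')\bigr|\le|U_j|^2,
\]
some $a_j\in S$ makes this intersection smaller than $|U_j|/2$. Let $U_{j+1}=U_j\cup(U_j+a_j-a_j')$, so that $|U_{j+1}|\ge\frac32|U_j|$. The process stops at an index $J$ with $|U_J|\ge M^r$, and
\[
J\le1+r\log_{3/2}M\le2r\log_2M,\qquad\sum_{j<J}|U_j|^{1/r}\le\frac M{1-(2/3)^{1/r}}\le3rM .
\]

Consider the $2^J$ inputs of length $2J$ in which, for each $j<J$, the pair $(a_j,a_j')$ is multiplied either by $(b',b)$ or by $(b,b')$. Call the input that always uses $(b',b)$ the reference input. Switching pair $j$ adds $(a_j-a_j')(b-b')$ to the result modulo $p$. These inputs therefore have $|U_J|\ge M^r$ different results. The same switch adds $(f_i(a_j)-f_i(a_j'))(g_i(b)-g_i(b'))$ to $s_i$. By~\eqref{eq.cell}, each $s_i$ differs from its reference value by at most
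\begin{equation}\label{eq.dev}
\sum_{j<J}16\,(2|U_j|)^{1/r}p^{-2/r}F_iG_i\le96\,rMp^{-2/r}F_iG_i .
\end{equation}

\emph{Step 3: moving the outputs away from zero.} For each $i$, choose $a^{(i)},b^{(i)}\in\F_p$ such that $|f_i(a^{(i)})g_i(b^{(i)})|=F_iG_i$. Let $L=\lfloor\lambda/(2r^2)\rfloor\ge\lambda/(4r^2)$. Append to every input $Ln_i$ copies of the term $a^{(i)}b^{(i)}$, for each $i$, where $n_i\in\{0,\dots,r\}$. The length is then at most $2J+r^2L\le\lambda$. The number of different results and the bound~\eqref{eq.dev} are unchanged.

Let $s^0$ be the exact output for the extended reference input. Increasing $n_i$ by one moves $s_i^0$ by $LF_iG_i$ in a fixed direction. When the other $n_j$ are fixed, at most one value of $n_i$ thus gives $|s_i^0|<LF_iG_i/2$. So at most a fraction $r/(r+1)$ of all choices has this property for some $i$, and we can choose the $n_i$ so that
\begin{equation}\label{eq.far}
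|s_i^0|\ge\frac{\lambda F_iG_i}{8r^2}\qquad\text{for all }i.
\end{equation}

\emph{Step 4: counting the computed outputs.} By~\eqref{eq.kernel} and~\eqref{eq.dev}, all our inputs satisfy $|\hat s_i-s_i^0|\le\tau F_iG_i$, where $\tau=96rMp^{-2/r}+\lambda\gamma_d$. Our supposition on $p$ and the bound $\gamma_d\le2d\epsilon$ give
\[
\tau<\Bigl(\frac38+\frac12\Bigr)\frac{M\lambda\epsilon}{32r^2}\le\frac\lambda{32r^2}.
\]
By~\eqref{eq.far}, $\hat s_i$ lies in a fixed interval of length $2\tau F_iG_i$ whose points have magnitude at least $\lambda F_iG_i/(16r^2)$. Floating-point numbers in this interval are at least $\epsilon\lambda F_iG_i/(16r^2)$ apart. Hence $\hat s_i$ takes at most
\[
1+\frac{32r^2\tau}{\lambda\epsilon}<1+\frac78M<M
\]
values. The vector $\hat s$ takes fewer than $M^r$ values, so the scheme is not correct.
\end{proof}

\begin{corollary}\label{cor.opt}
Fix $r$, $d$, and $\lambda\ge2r^2+8r\log_2(128r^2d)$, and for each $t$ a kernel satisfying~\eqref{eq.kernel}. As $t\to\infty$, the largest prime that has a correct $r$-product scheme has $rt/2+O(1)$ bits.
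\end{corollary}

\begin{proof}
Theorem~\ref{thm.main} and Bertrand's postulate give the lower bound. For large $t$, Theorem~\ref{thm.lower} shows that $p<2M^r$ or $p=O(2^{rt/2})$.
\end{proof}

The condition on $\lambda$ holds for all large $\lambda$ even when $d=\lambda$. Under the assumptions of Theorem~\ref{thm.lower}, the sufficient condition~\eqref{eq.main} and the necessary one differ by a factor $d$ times a polynomial in $r$. For pairwise summation, the dependence on $\lambda$ is thus optimal up to a logarithm.

\section{Comparison with the state of the art}\label{s.comp}

\subsection{Multiword, Toom--Cook, and multimodular approaches}

Table~\ref{tab.exp} compares the ranges for a fixed block size. The new range exceeds that of every exact scheme for all $r\ge2$ and large $t$, by a factor that tends to $2$ as $r$ grows.

\begin{table}[ht]
\centering
\caption{Limit of $(\log_2p)/t$ as $t\to\infty$, for $r$ products and fixed $\lambda\ge2$.}\label{tab.exp}
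\begin{tabular}{lccccc}
\toprule
Number of products $r$&2&3&4&5&6\\
\midrule
Multimodular~\cite{dgls}&$1/2$&$3/4$&$1$&$5/4$&$3/2$\\
Multiword~\cite{bglm}&$2/3$&$3/4$&$1$&$1$&$1$\\
Toom--Cook (best exact scheme)&$2/3$&$1$&$6/5$&$3/2$&$12/7$\\
Theorem~\ref{thm.main}&$1$&$3/2$&$2$&$5/2$&$3$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab.double} includes the constants, in double precision and for an arbitrary order of summation. The multiword rows come from~\eqref{eq.bglm} without the ceilings. The Karatsuba row uses signed words, for which the condition is $\lambda p\lesssim2^t$.

\begin{table}[ht]
\centering
\caption{Limit on $\log_2p$, to one decimal, for $t=53$ and $d=\lambda$.}\label{tab.double}
\begin{tabular}{clccccc}
\toprule
$r$&&$\lambda=2$&$8$&$32$&$128$&$512$\\
\midrule
2&Multiword $(1,2)$&34.7&33.3&32.0&30.7&29.3\\
&Upper bound for exact schemes&36.8&35.4&34.1&32.8&31.4\\
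&Theorem~\ref{thm.main}&46.0&43.5&40.4&36.7&32.8\\
\midrule
3&Multiword $(1,3)$&39.0&37.5&36.0&34.5&33.0\\
&Karatsuba&52.0&50.0&48.0&46.0&44.0\\
&Upper bound for exact schemes&55.2&53.2&51.2&49.2&47.2\\
&Theorem~\ref{thm.main}&64.2&60.8&56.5&51.3&45.5\\
\midrule
4&Multiword $(2,2)$&51.0&49.8&48.0&46.0&44.0\\
\bottomrule
\end{tabular}
\end{table}

With $d=\lambda$, our conditions are quadratic in the block size, while those of exact schemes are linear. The guaranteed advantage therefore shrinks as $\lambda$ grows. It disappears near $\lambda=3000$ against the $(1,2)$ product, and near $\lambda=900$ against Karatsuba's formula. For $r=1$ the classical algorithm remains the better choice. Our $r$ products also have no operand in common, so they cannot be concatenated as in~\cite{bglm}.

Mazumder, Calotoiu, and Hoefler~\cite{mch} minimize the number of low-precision products within a large family of modular schemes, and prove lower bounds for that family. Their products are exact, so their bounds do not apply to Algorithm~\ref{alg.mul}. Our own lower bounds do not cover methods that mix different entries, such as Strassen's algorithm or the packing of several residues into one word~\cite{dfs}. Strassen's algorithm over $\F_p$ can use Algorithm~\ref{alg.mul} as its base case.

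\subsection{Link with number ring representations}\label{s.rings}

Several ingredients of our algorithm are known in other settings. The closest precedent is the irrational base weighted transform of Crandall and Fagin~\cite{crfa}, extended by Percival~\cite{perc}. It multiplies large integers modulo numbers of special form by an inexact floating-point transform followed by rounding, and it halves the transform length by avoiding zero-padding. Our example with $p=2^{31}-1$ is essentially its case of length two, applied to matrices.

The representation of residues by short vectors of an ideal lattice underlies polynomial modular number systems~\cite{bip} and the $\theta$-representation of Harvey and van der Hoeven~\cite{hvdh}. Quotients of number rings serve as plaintext spaces in homomorphic encryption~\cite{geve,pzz}, where finite fields have also been emulated on top of approximate arithmetic~\cite{sesu}. Lifting residues to an imaginary quadratic ring is, as we recall it, a folklore device for modular convolution by complex FFT. Caday~\cite{caday} multiplies Gaussian integer matrices with two real products, using a square root of $-1$ modulo each modulus. That method maps algebraic integers to residues and keeps the products exact, whereas ours maps residues to algebraic integers.

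To our knowledge, the use of totally real fields to reduce the number of floating-point products in~\eqref{eq.goal} is new, as are the bounds of Theorems~\ref{thm.main} and~\ref{thm.lower}. It matters that the field is totally real: a complex embedding accounts for two units of the degree, but costs three real products by the usual formula.

\section{Conclusion}\label{s.concl}

Allowing rounding errors inside the matrix products raises the range of $r$ products from at most $(r+1)t/4+O(1)$ bits to $rt/2-O(1)$ bits, for fixed $r$ and fixed block size $\lambda\ge2$. The result remains exact for every input and every prime in this range. Among entrywise schemes with a large enough block size, only the additive constant can be improved.

We have not implemented the algorithm. Its work after each block is heavier than a plain modular reduction, so the gain in running time has still to be measured, ideally with that work fused into the kernel. On the theoretical side, we do not know whether the factor $d$ between Theorems~\ref{thm.main} and~\ref{thm.lower} can be removed.

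\end{document}
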